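# A short convergence proof for a full NT-step infeasible interior-point algorithm for semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained analysis of the full Nesterov–Todd-step infeasible interior-point algorithm of Pirhaji, Mansouri and Zangiabadi. We keep their parameters $\theta=1/(15n)$ and $\tau=1/5$, and their hypothesis that some optimal solution with zero duality gap satisfies $X^*+S^*\preceq\zeta I$. One estimate, for the difference of the two scaled search directions, yields both positive definiteness and proximity of the next iterate. With $K$ the largest of the initial gap and residual norms, we obtain their bound of $15n\log(K/\varepsilon)$ iterations for $\varepsilon\le e^{-8}K$. For the remaining $\varepsilon<K$ the bound holds with at most four additional iterations, and an example shows that the published statement needs a correction of this kind.

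**Mathematics Subject Classification.** 90C51, 90C22.

**Keywords.** Semidefinite optimization, infeasible interior-point method, Nesterov–Todd step, iteration bound.

## 1. Introduction

A semidefinite optimization (SDO) problem in standard form and its dual are

$$\min\ \{C\bullet X:\ A_i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\},\tag{P}$$

$$\max\ \Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.\tag{D}$$

The matrices are real, symmetric and of order $n$, the $A_i$ are linearly independent, and $X\bullet S:=\mathrm{Tr}(XS)$.

Infeasible interior-point methods solve this pair from a point that may violate the linear equations. For linear optimization (LO), Roos [11] gave such a method with full Newton steps, in which each feasibility step is followed by centering steps. Mansouri and Roos [7] carried it over to SDO, and variants are due to Liu and Sun [6] and Zhang *et al.* [15]. Roos [12] and Mansouri *et al.* [8] later removed the centering steps for LO. Pirhaji *et al.* [10] did so for SDO, using Nesterov–Todd (NT) steps. Kheirfam [4] and Zangiabadi *et al.* [14] gave methods without centering steps for symmetric cones.

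The proof of the main result of [10], Theorem 4.11, has three parts. Positive definiteness comes from a continuity argument for determinants. Proximity comes from two further lemmas and an inequality solved by computer. The size of the step is bounded in three more lemmas, through the intersection point of two affine spaces. For the proofs of these last five lemmas the reader is sent to [3, 7]. The shortest related analysis we know, that of Roos [12] for LO (see also [5]), likewise uses the intersection point and a continuity argument.

Our goal is to replace this chain by two short lemmas. We estimate the difference $D_X-D_S$ of the scaled directions instead of $\|D_X\|^2+\|D_S\|^2$. The new scaled iterates are then $M+H$ and $M-H$, with $M$ close to $I$ and $H$ small. Their positive definiteness is immediate, and their product gives the proximity and the gap. We need no determinants, intersection point, kernel functions, interior-point condition or existence theorem for the central path. All constants can be checked by hand.

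The ingredients are known, and our contribution is the way they are combined. Comparing an iterate with the segment from the starting point to an optimal solution, and shifting the direction along that segment, is classical; see Wright [13, Chap. 6] and Zhang [16]. The last term of our estimate (4.2) is the matrix form of Roos's bound for the intersection point [12]. Sums and differences of scaled directions are used by Darvay [1] and de Klerk [2] for feasible methods. Kheirfam [5] uses them for an infeasible LO method, but bounds the difference by way of the intersection point. Lemma 2.1(b) is a standard device in the analysis of NT steps [2].

One point of [10] needs correction. Its iteration count assumes that $X\bullet S$ shrinks by the factor $1-\theta$ at each step. This is true of the barrier parameter, but the gap can lag behind it. Theorem 4.3 accounts for the lag. It gives the published bound exactly when $\varepsilon$ is at most $e^{-8}$ times the initial error, and within four iterations otherwise. Remark 4.4 shows that the published bound cannot hold for every $\varepsilon$.

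Section 2 records two elementary facts, Section 3 describes the algorithm, and Section 4 contains the proof. Section 5 concludes.

Throughout, $\|\cdot\|$ is the Frobenius norm of a matrix or the Euclidean norm of a vector, $\lambda_{\min}$ is the least eigenvalue, and $\sim$ denotes similarity. We put $\mathcal AX:=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^*y:=\sum_iy_iA_i$. Logarithms are natural.

## 2. Preliminaries

The *residuals* of a triple $(X,y,S)$ are $r_p:=b-\mathcal AX$ and $R_d:=C-\mathcal A^*y-S$. A triple with $X,S\succeq0$ is *$\varepsilon$-optimal* if

$$\max\{X\bullet S,\ \|r_p\|,\ \|R_d\|\}\le\varepsilon.$$

As in [10], it is *optimal* if this maximum is zero.

**Lemma 2.1.**

(a) *If $(X,y,S)$ and $(X',y',S')$ have the same residuals, then $(X-X')\bullet(S-S')=0$.*

(b) *If $E$ and $B$ are symmetric, $Z$ is skew-symmetric and $E\sim B+Z$, then $\|E\|\le\|B\|$.*

*Proof.* For (a), note that $\mathcal A(X-X')=0$ and $S-S'=\mathcal A^*(y'-y)$. For (b), we have $\|E\|^2=\mathrm{Tr}\big((B+Z)^2\big)=\|B\|^2-\|Z\|^2$. □

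## 3. Perturbed problems

From now on, $(X^*,y^*,S^*)$ is an optimal triple and $\zeta>0$ satisfies

$$X^*+S^*\preceq\zeta I.\tag{3.1}$$

The starting point is $(\zeta I,0,\zeta I)$, and its residuals are denoted by $r_p^0$ and $R_d^0$. For $0<\nu\le1$, the perturbed problems replace the linear equations of (P) and (D) by

$$r_p=\nu r_p^0,\qquad R_d=\nu R_d^0.$$

We call a solution of these equations *strictly $\nu$-feasible* if $X,S\succ0$. The barrier parameter is always $\mu:=\nu\zeta^2$.

### 3.1. Search directions

Let $(X,y,S)$ be strictly $\nu$-feasible. The NT scaling matrix [9],
$P:=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}$,
satisfies $PSP=X$. With $D:=P^{1/2}$ we may therefore define

$$V:=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu}\succ0,\qquad \delta(X,S;\mu):=\|I-V\|.$$

Then $\mu V^2\sim XS$, and in particular $\mu\|V\|^2=X\bullet S$.

For $\theta\in(0,1)$, the direction analyzed in [10, system (3.13)] is given by

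$$\mathcal A\Delta X=\theta\nu r_p^0,\qquad \mathcal A^*\Delta y+\Delta S=\theta\nu R_d^0,\qquad D_X+D_S=I-V,\tag{3.2}$$

where $D_X:=D^{-1}\Delta XD^{-1}/\sqrt\mu$ and $D_S:=D\Delta SD/\sqrt\mu$.

This square linear system has a unique solution. Indeed, a solution of the homogeneous system has $D_X\bullet D_S=0$ and $D_X=-D_S$. Hence $D_X=D_S=0$, and $\Delta y=0$ by the independence of the $A_i$.

The full step is

$$(X^+,y^+,S^+):=(X,y,S)+(\Delta X,\Delta y,\Delta S),\qquad \nu^+:=(1-\theta)\nu,\qquad \mu^+:=(1-\theta)\mu.\tag{3.3}$$

By (3.2), the new residuals are $\nu^+r_p^0$ and $\nu^+R_d^0$.

### 3.2. Algorithm

> **Step 0.** Given $\varepsilon>0$, set $\theta=1/(15n)$, $(X,y,S)=(\zeta I,0,\zeta I)$, $\nu=1$ and $\mu=\zeta^2$.
>
> **Step 1.** Stop if $(X,y,S)$ is $\varepsilon$-optimal.
>
> **Step 2.** Solve (3.2).
>
> **Step 3.** Update $(X,y,S)$, $\nu$ and $\mu$ by (3.3), and return to Step 1.

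## 4. Analysis of the algorithm

### 4.1. Convergence analysis

Put

$$H:=\tfrac12(D_X-D_S),\qquad M:=V+\tfrac12(D_X+D_S).$$

Then $V+D_X=M+H$ and $V+D_S=M-H$, so that

$$X^+=\sqrt\mu\,D(M+H)D,\qquad S^+=\sqrt\mu\,D^{-1}(M-H)D^{-1}.\tag{4.1}$$

The last equation of (3.2) gives $M=\frac12(I+V)$. The other two equations control $H$, as follows.

**Lemma 4.1.** *If $(X,y,S)$ is strictly $\nu$-feasible and the first two equations of (3.2) hold, then*

$$\|H\|\le\frac12\|D_X+D_S\|+\frac{\theta\,(n+\|V\|^2)}{\lambda_{\min}(V)}.\tag{4.2}$$

*Proof.* Let $\bar X:=\nu(\zeta I-X^*)$ and $\bar S:=\nu(\zeta I-S^*)$. By (3.1) these matrices are positive semidefinite, and so are

$$U:=\frac{\theta D^{-1}\bar XD^{-1}}{\sqrt\mu},\qquad W:=\frac{\theta D\bar SD}{\sqrt\mu}.$$

The triple $(\bar X,-\nu y^*,\bar S)$ is $\nu$ times the difference between the starting point and the optimal triple. Adding it to any triple therefore adds $\nu r_p^0$ and $\nu R_d^0$ to the residuals. Consequently, both

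$$(X^+,y^+,S^+)+\theta(\bar X,-\nu y^*,\bar S)\qquad\text{and}\qquad(\hat X,\hat y,\hat S):=(X^*,y^*,S^*)+(\bar X,-\nu y^*,\bar S)$$

have the same residuals as $(X,y,S)$. We apply Lemma 2.1(a) to each.

The first gives $(D_X+U)\bullet(D_S+W)=0$. The sum and the difference of these two matrices thus have the same norm:

$$\|2H+U-W\|=\|D_X+D_S+U+W\|.$$

By the triangle inequality, and because $U,W\succeq0$,

$$\|H\|-\tfrac12\|D_X+D_S\|\le\|U\|+\|W\|\le\mathrm{Tr}(U+W)\le\frac{V\bullet(U+W)}{\lambda_{\min}(V)}.\tag{4.3}$$

The second gives $(X-\hat X)\bullet(S-\hat S)=0$. Since $\bar X\preceq\hat X$ and $\bar S\preceq\hat S$,

$$\frac\mu\theta\,V\bullet(U+W)=\bar X\bullet S+X\bullet\bar S\le\hat X\bullet S+X\bullet\hat S=X\bullet S+\hat X\bullet\hat S.$$

Here $X\bullet S=\mu\|V\|^2$, while $X^*\bullet S^*=0$ and (3.1) give

$$\hat X\bullet\hat S=\nu(1-\nu)\zeta\,\mathrm{Tr}(X^*+S^*)+n\nu^2\zeta^2\le n\mu.$$

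Hence $V\bullet(U+W)\le\theta(n+\|V\|^2)$, and (4.3) yields the claim. □

The next lemma shows that a full step preserves the neighborhood of radius $\tau=1/5$.

**Lemma 4.2.** *Let $\theta=1/(15n)$, and let $(X,y,S)$ be strictly $\nu$-feasible with $\delta(X,S;\mu)\le\frac15$. Then*

$$X^+,S^+\succ0,\qquad \delta(X^+,S^+;\mu^+)\le\tfrac15,\qquad X^+\bullet S^+\le\tfrac12(n\mu+X\bullet S).$$

*Proof.* The last assertion follows from (4.1) and $M=\frac12(I+V)$:

$$X^+\bullet S^+=\mu\big(\|M\|^2-\|H\|^2\big)\le\tfrac\mu2\big(n+\|V\|^2\big).$$

Suppose that $n\ge2$, as in [10]. We have $\lambda_{\min}(V)\ge\frac45$ and $\|V\|^2\le(\sqrt n+\frac15)^2\le\frac75n$, so the last term of (4.2) is at most $\frac15$. Therefore

$$\|M-I\|\le\tfrac1{10},\qquad\|H\|\le\tfrac1{10}+\tfrac15=\tfrac3{10}.$$

It follows that $M\pm H\succ0$, and so $X^+,S^+\succ0$. Since $M^2-I=2(M-I)+(M-I)^2$, we also get

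$$\|M^2-H^2-I\|\le\tfrac2{10}+\tfrac1{100}+\tfrac9{100}=\tfrac3{10}.\tag{4.4}$$

Let $V^+$ be the matrix $V$ of Section 3.1 formed from $(X^+,S^+,\mu^+)$. By (4.1),

$$(1-\theta)(V^+)^2\sim X^+S^+/\mu\sim(M+H)(M-H)=M^2-H^2+(HM-MH).$$

The matrix $HM-MH$ is skew-symmetric. Subtract $(1-\theta)I$ from both ends, and apply Lemma 2.1(b) and (4.4). As $\theta\le1/30$ and $\theta\sqrt n\le\sqrt2/30$, we obtain

$$\|(V^+)^2-I\|\le\frac{\frac3{10}+\theta\sqrt n}{1-\theta}\le\frac{9+\sqrt2}{29}<\frac9{25}.$$

Every eigenvalue $\lambda$ of $V^+$ therefore exceeds $\frac45$, so $|\lambda-1|\le\frac59|\lambda^2-1|$. Thus $\|V^+-I\|\le\frac59\cdot\frac9{25}=\frac15$.

If $n=1$, then $\frac9{10}\le M\le\frac{11}{10}$, and (4.2) gives $|H|\le\frac1{10}+\frac{61}{300}<\frac13$. Hence $M\pm H>0$, and $(V^+)^2=\frac{15}{14}(M^2-H^2)$ lies in $[\frac{16}{25},\frac{36}{25}]$, as required. □

### 4.2. Iteration bound

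Let

$$K:=\max\{n\zeta^2,\ \|r_p^0\|,\ \|R_d^0\|\}.$$

If $\varepsilon\ge K$, the starting point is already $\varepsilon$-optimal. The main theorem covers all other $\varepsilon$.

**Theorem 4.3.** *Suppose that (P) and (D) have an optimal triple with $X^*+S^*\preceq\zeta I$. Let $0<\varepsilon<K$ and $L:=\log(K/\varepsilon)$. Then all iterates of the algorithm satisfy $X,S\succ0$ and $\delta(X,S;\mu)\le\frac15$, and it stops with an $\varepsilon$-optimal solution after at most $15nL+4-L/2$ iterations. In particular, if $\varepsilon\le e^{-8}K$, the number of iterations is at most*

$$15n\log\frac{\max\{n\zeta^2,\ \|r_p^0\|,\ \|R_d^0\|\}}{\varepsilon}.$$

*Proof.* Initially $V=I$ and $X\bullet S=n\mu$. By Lemma 4.2 and induction, the $k$th iterate is strictly $\nu$-feasible for $\nu=(1-\theta)^k$, has $\delta\le\frac15$, and satisfies

$$X\bullet S\le\frac{n\mu}{1-2\theta}.\tag{4.5}$$

The induction step for (4.5) is the identity $\frac12\big(1+\frac1{1-2\theta}\big)=\frac{1-\theta}{1-2\theta}$.

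Since $1-2\theta\ge(1-\theta)^3$, the gap and both residual norms of the $k$th iterate are at most $K(1-\theta)^{k-3}$. Moreover,

$$-\log(1-\theta)\ge\frac{\theta}{1-\theta/2}=\frac1{15n-\frac12}.$$

The algorithm therefore stops after at most $3+\lceil(15n-\frac12)L\rceil\le15nL+4-L/2$ iterations. This is at most $15nL$ when $L\ge8$. □

The following two remarks compare Theorem 4.3 with the statement in [10].

**Remark 4.4.** Theorem 4.11 of [10] states the bound $15nL$ with no condition on $\varepsilon$. If $X\bullet S$ is replaced by $n\mu$ in the stopping test, then $\lceil15nL\rceil$ iterations do suffice for every $\varepsilon<K$, because

$$\max\{n\mu,\|r_p\|,\|R_d\|\}=K(1-\theta)^k\le Ke^{-k/(15n)}.$$

For the test with $X\bullet S$, the unrestricted statement is false, even after rounding up. Take $n=2$, $m=1$, $A_1=\mathrm{diag}(1,-1)$, $b=0$, $C=I$ and $\zeta=1$. The triple $(0,0,I)$ is optimal and satisfies (3.1). The starting point $(I,0,I)$ is strictly feasible and has $V=I$, so $K=2$ and the first step is zero. For $\varepsilon=2e^{-1/30}$ we have $15nL=1$, but after one iteration the gap is still $2>\varepsilon$.

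**Remark 4.5.** The analysis in [10] concerns (3.2), but the algorithm displayed there refers to the system whose last equation is $D_X+D_S=G$, with $G:=V^{-1}-V$. Theorem 4.3 also holds for this direction.

Indeed, $\delta\le\frac15$ gives $\|G\|=\|(I+V^{-1})(I-V)\|\le\frac9{20}$. Now $M=\frac12(V+V^{-1})\succeq I$ and $M^2=I+\frac14G^2$. For $n\ge2$, Lemma 4.1 gives $\|H\|\le\frac{17}{40}$. Hence $M\pm H\succ0$ and

$$\|M^2-H^2-I\|\le\big(\tfrac9{40}\big)^2+\big(\tfrac{17}{40}\big)^2<\tfrac3{10}.$$

Thus (4.4) holds, and the proximity bound follows as before. For $n=1$ we get $|H|<\frac12$, so $M\pm H>0$ and $(V^+)^2\in[\frac34,\frac87]$. In both cases (4.5) is preserved, since

$$X^+\bullet S^+\le\mu\big(n+\tfrac14\|G\|^2\big)\le n\mu(1+\theta)\le\frac{n\mu^+}{1-2\theta}.$$

## 5. Concluding remarks

We have reproved the convergence of the algorithm of [10] with its original neighborhood and update parameter. The problem data enter the estimates only through Lemma 4.1, which applies one orthogonality relation twice. Everything else is read off from the matrices $M\pm H$. The published iteration bound holds for $\varepsilon\le e^{-8}K$. For larger $\varepsilon<K$ it can fail, but by at most four iterations.

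## References

[1] Zs. Darvay, New interior-point algorithms in linear programming. *Adv. Model. Optim.* **5** (2003) 51–92.

[2] E. de Klerk, *Aspects of Semidefinite Programming*. Kluwer, Dordrecht (2002).

[3] B. Kheirfam, A new infeasible interior-point algorithm with full Nesterov–Todd step for semidefinite optimization. *Iranian J. Oper. Res.* **4** (2013) 88–107.

[4] B. Kheirfam, An improved and modified infeasible interior-point method for symmetric optimization. *Asian-Eur. J. Math.* **9** (2016) 1650059.

[5] B. Kheirfam, A new search direction for full-Newton step infeasible interior-point method in linear optimization. Preprint arXiv:2102.07223 (2021).

[6] Z.Y. Liu and W.Y. Sun, A full NT-step infeasible interior-point algorithm for SDP based on kernel functions. *Appl. Math. Comput.* **217** (2011) 4990–4999.

[7] H. Mansouri and C. Roos, A new full-Newton step $O(n)$ infeasible interior-point algorithm for semidefinite optimization. *Numer. Algorithms* **52** (2009) 225–255.

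[8] H. Mansouri, M. Zangiabadi and M. Arzani, A modified infeasible-interior-point algorithm for linear optimization problems. *J. Optim. Theory Appl.* **166** (2015) 605–618.

[9] Y. Nesterov and M.J. Todd, Self-scaled barriers and interior-point methods for convex programming. *Math. Oper. Res.* **22** (1997) 1–42.

[10] M. Pirhaji, H. Mansouri and M. Zangiabadi, A full NT-step infeasible interior-point algorithm for semidefinite optimization. *RAIRO-Oper. Res.* **51** (2017) 533–545.

[11] C. Roos, A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization. *SIAM J. Optim.* **16** (2006) 1110–1136.

[12] C. Roos, An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization. *SIAM J. Optim.* **25** (2015) 102–114.

[13] S.J. Wright, *Primal-Dual Interior-Point Methods*. SIAM, Philadelphia (1997).

[14] M. Zangiabadi, S. Asadi and H. Mansouri, Modified polynomial-time full-NT-step infeasible interior-point algorithm for symmetric optimisation. *Int. J. Oper. Res.* **28**, no. 2 (2017).

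[15] L.P. Zhang, L.M. Sun and Y.H. Xu, Simplified analysis for full-Newton step infeasible interior-point algorithm for semidefinite programming. *Optimization* **62** (2013) 169–191.

[16] Y. Zhang, On extending some primal-dual interior-point algorithms from linear programming to semidefinite programming. *SIAM J. Optim.* **8** (1998) 365–386.
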